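# V2I-Based Platooning under Time-Varying Delays: Gain Regions and Their Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the vehicle-to-infrastructure (V2I) platooning law of Wang, Duan, Lai, Mu and Li, who gave a sufficient string stability condition for one constant delay shared by all vehicles. We keep their point-mass vehicles and identical gains, and measure string stability by the $L_2$ gain from one vehicle to the next. For a constant delay, we give a necessary and sufficient condition that is checked at a single frequency. We then let each vehicle receive its command with its own bounded delay, which may vary arbitrarily in time. An explicit gain region, strictly larger than the original one, guarantees plant stability, string stability and spacing error bounds independent of the platoon size. For every choice of positive gains, the delay bound certified by this region is at least one sixth of the true one. No such factor relates the constant and time-varying delay margins.

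## I. Introduction

Cooperative driving shortens the gaps between vehicles by feeding communicated states back to their actuators. The feedback arrives late, and this delay can make errors grow along a platoon [2]. In the V2I architecture of Wang et al. [1], a roadside unit (RSU) computes all commands. Their Theorem 2 states that the platoon is string stable if
$$\mathcal S(\tau):\qquad \lambda\le K_vK_{v_o},\qquad \eta\le \frac1{2\tau},\tag{1}$$
where $\tau$ is a constant common delay and the gains are recalled in Section II. This condition is only sufficient. It also does not cover sampling, packet loss or handover, which make the age of a command vary with time and from vehicle to vehicle.

Constant delays have been studied extensively. Xiao and Gao [3] related the headway of adaptive cruise control (ACC) to twice the parasitic delay and lag. Ma, Pagilla and Darbha [4] recently showed that any headway above $2\tau$ is feasible for ACC with an unknown constant delay in $(0,\tau]$, and also treated cooperative variants. Their gain regions, like (1), come from $\sin x\le x$ and $\cos x\le1$. Multiple-predecessor topologies are considered in [5], and stability charts with frequency-parametrized boundaries in [6], [7]. For time-varying delays, sufficient conditions for other platoon protocols are given in [8], [9]. We are not aware of a platoon condition for arbitrarily varying delays whose conservatism is bounded over all gains.

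The contributions, all for the linear model of Section II, are the following.

- **Exact region for a constant delay.** Given plant stability, string stability is decided at the unique root of a monotone equation (Theorem 1).
- **Arbitrary bounded delays on a larger region.** All gains satisfying (1), and more, tolerate every measurable vehicle-dependent delay in $[0,\tau]$ (Theorem 2). The resulting error bounds do not depend on the platoon size (Corollary 1).
- **A converse for all positive gains.** The certified delay bound is within a factor of six of the largest bound for which plant stability and a vehicle-to-vehicle gain below one are guaranteed (Theorem 3). A constant-delay analysis can overestimate that bound by an arbitrary factor (Corollary 2).
- **Headway.** Without leader information, the ACC threshold $h>2\tau$ remains necessary and sufficient for non-amplification under arbitrarily varying delays (Corollary 3).

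Theorem 2 combines the standard scaled small-gain argument with the description of a varying delay used by Kao and Lincoln [10]. What is added here is the explicit region for the platoon and the converse.

Section II describes the system and Section III states the results. Section IV treats packet loss and handover, Section V evaluates the bounds, and Section VI concludes. Proofs are in the appendices.

## II. System Descriptions

The leader has index $0$ and the followers have indices $1,\dots,M$. Each vehicle obeys $\dot x_i=v_i$, $\dot v_i=u_i$. The target velocity is $v_o$, the headway is $h\ge0$, and the standstill distance is $l$. The spacing error is $e_i=x_i-x_{i-1}+hv_o+l$. From a snapshot of the states, the RSU computes the command of [1]:
$$\begin{aligned}\phi_i={}&-K_x(x_i-x_{i-1}+hv_i+l)-K_v(v_i-v_{i-1})\\&-K_{v_o}(v_i-v_o)-K_{x_o}(x_i-x_0+ihv_o+il).\end{aligned}\tag{2}$$
All four gains are positive, except in Corollary 3. Follower $i$ applies
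$$u_i(t)=\phi_i(t-\sigma_i(t))+\delta_i(t),\tag{3}$$
where $\delta_i$ is a disturbance and the *delay profile* $\sigma_i:[0,\infty)\to[0,\tau]$ is any measurable function. Thus all terms of one command have the same age. Initial histories on $[-\tau,0]$ are continuous. The model of [1] is the case $\sigma_i\equiv\tau$, $\delta_i=0$.

Put
$$\lambda=K_x+K_{x_o},\quad \eta=K_xh+K_v+K_{v_o},\quad A=\eta^2-K_v^2,\quad C=\lambda^2-K_x^2 .$$
With $\nu_i=v_i-v_o$ and $p_i=x_i-x_0+i(hv_o+l)$, we have $e_i=p_i-p_{i-1}$ and
$$\phi_i=-\lambda p_i+K_xp_{i-1}-\eta\nu_i+K_v\nu_{i-1}.\tag{4}$$
Differentiating (4) shows that each follower is a copy of the *link*
$$\begin{aligned}&\dot\nu=u,\qquad \dot\phi=f-\eta u-\lambda\nu,\\ &u(t)=\phi(t-\sigma(t))+\delta(t),\qquad y=K_vu+K_x\nu .\end{aligned}\tag{5}$$
Follower $i$ has input $f_i=y_{i-1}+K_{x_o}\nu_0$, where $y_0=K_vu_0+K_x\nu_0$.

We write $\|\cdot\|_T$ and $\|\cdot\|$ for the $L_2$ norms on $[0,T]$ and $[0,\infty)$, and use the following definitions.

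- The link is *plant stable* if $\phi,\nu\to0$ whenever $f=\delta=0$.
- It is *string stable* if there is $\gamma<1$ such that, starting from rest with $\delta=0$, $\|y\|_T\le\gamma\|f\|_T$ for all $f$ and $T$.
- The gains are *robustly stable with bound $\tau$* if both properties hold, with one $\gamma$, for every profile with values in $[0,\tau]$.

**Remark 1:** For $\sigma\equiv\tau$, the transfer function from $f$ to $y$ is
$$\mathcal H(s)=\frac{(K_vs+K_x)e^{-\tau s}}{\Theta(s)},\qquad \Theta(s)=s^2+(\eta s+\lambda)e^{-\tau s}.$$
This is the spacing error transfer function of [1]. For a plant stable link, our definition therefore reduces to their requirement $|\mathcal H(jw)|<1$. The signal $y$ consists of undelayed physical quantities, so links with different profiles can be cascaded.

## III. Stability Analysis

Define
$$m(w)=\sqrt{\eta^2w^2+\lambda^2},\quad n(w)=\sqrt{K_v^2w^2+K_x^2},\quad \vartheta(w)=\arctan\frac{\eta w}{\lambda},$$
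so that $m^2-n^2=Aw^2+C$. As in [1], let
$$\Xi_\tau(w)=|\Theta(jw)|^2-n^2=w^4-2\eta w^3\sin\tau w-2\lambda w^2\cos\tau w+Aw^2+C.\tag{6}$$

### A. Plant Stability under a Constant Delay

The following classical fact describes the boundary in [1, Theorem 1 and Remark 2] in closed form. Let $w_c^2=(\eta^2+\sqrt{\eta^4+4\lambda^2})/2$, so that $w_c$ is the positive solution of $w^2=m(w)$.

**Lemma 1:** *The link with constant delay $\tau$ is plant stable if and only if $\tau<\tau_p:=\vartheta(w_c)/w_c$. In that case*
$$\eta\tau\le w_c\tau<\frac\pi2,\quad \lambda\tau<\eta,\quad \lambda\tau^2<0.6,\quad m(w)\le w_cw\ \text{ for } w\ge w_c.\tag{7}$$

*Proof:* See Appendix A.

### B. String Stability under a Constant Delay

**Theorem 1:** *Let $0<\tau<\tau_p$. The left side of*
$$(\eta-\lambda\tau)\frac{\sin\tau w}{w}+\eta\tau\cos\tau w+\frac{C}{w^4}=1\tag{8}$$
*is strictly decreasing on $(0,\pi/\tau)$, and (8) has exactly one root $w_*$ there. The link with constant delay $\tau$ is string stable if and only if*
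$$\Xi_\tau(w_*)>0 .$$
*In that case it is plant and string stable for every constant delay in $[0,\tau]$.*

*Proof:* See Appendix A.

**Remark 2:** The root $w_*$ can be found by bisection. By the last assertion, the same test covers unknown and unequal constant delays, and the admissible constant delays form an interval.

### C. Plant and String Stability under Time-Varying Delays

Let $\mathcal V(\tau)$ be the set of gains such that $(\eta+K_v)\tau<1$ and
$$\Xi_0(w)>2\tau w^3n(w)+\tau^2w^2(Aw^2+C)\qquad\text{for all }w>0,\tag{9}$$
where $\Xi_0(w)=w^4+(A-2\lambda)w^2+C$. Also put
$$\alpha=(1-K_v\tau)^2-\eta^2\tau^2,\qquad \beta=A-2\lambda-\frac{\tau K_x^2}{K_v}-\tau^2C .$$

**Theorem 2:** *Let $\tau>0$. Gains in $\mathcal V(\tau)$ are robustly stable with bound $\tau$. Moreover, consider the closed-form conditions*
$$(\eta+K_v)\tau<1,\qquad \lambda\le K_v(\eta-K_v),\tag{10}$$
$$(\eta+K_v)\tau<1,\qquad \beta>-2\sqrt{\alpha C}.\tag{11}$$
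*Then (1) implies (10), (10) implies (11), and (11) implies membership in $\mathcal V(\tau)$.*

*Proof:* See Appendix B.

To state the consequence for the whole platoon, let
$$b_0=\|\nu_0\|+\|u_0\|,\qquad b_i=|\nu_i(0)|+\sup_{[-\tau,0]}|\phi_i|+\|\delta_i\|\quad(i\ge1).$$

**Corollary 1:** *For gains in $\mathcal V(\tau)$, there are $c>0$ and $\rho\in(0,1)$, independent of $M$ and of the profiles $\sigma_i$, with the following properties. If all $b_k$ are finite, then $e_i\to0$, $v_i\to v_o$, and*
$$\|e_i\|+\sup_{t\ge0}|e_i|+\sup_{t\ge0}|v_i-v_o|\le c\Big(b_0+\sum_{k=1}^i\rho^{\,i-k}b_k\Big).\tag{12}$$
*If all followers share one profile and $b_k=0$ for $k\ge1$, then $\|e_i\|+\sup_{t\ge0}|e_i|\le c\rho^{\,i}b_0$.*

*Proof:* See Appendix C.

### D. Tightness

For fixed gains, let $\tau_r$ be the supremum of the bounds $\tau>0$ with which they are robustly stable. Let $\tau_\circ$ be the supremum of the $\tau>0$ for which they lie in $\mathcal V(\tau)$. An empty supremum is zero.

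**Theorem 3:** *Positive gains that are robustly stable with bound $\tau>0$ belong to $\mathcal V(\tau/6)$. Consequently*
$$\tau_\circ\le\tau_r\le6\tau_\circ .$$

*Proof:* See Appendix D.

**Corollary 2:** *(i) The constant $1$ in (10) cannot be increased, even for constant delays. (ii) There are positive gains that are plant and string stable for every constant delay in $[0,1/4]$, while $\tau_r$ is arbitrarily small.*

When $K_{v_o}=K_{x_o}=0$, the law (2) becomes ACC. Then $\mathcal H(0)=1$, so the best possible gain is one.

**Corollary 3:** *Let $K_{v_o}=K_{x_o}=0$ and $h,\tau>0$. The following are equivalent:*

1. *There are $K_x,K_v>0$ such that, for every profile in $[0,\tau]$, the link is plant stable and satisfies $\|y\|_T\le\|f\|_T$ from rest with $\delta=0$.*
2. $h>2\tau$.

*Proof of Corollaries 2 and 3:* See Appendix E.

**Remark 3:** Theorem 3 and Corollary 2(ii) concern the gain of a single link, which is the notion of string stability used in [1]. With varying delays, a link gain above one need not imply unbounded growth along the platoon, and we make no such claim.

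## IV. Packet Loss and Handover

Sampled commands fit (3) through the input-delay description of [11]. Suppose the RSU takes a snapshot every $T_s$ seconds, and a delivered command arrives within $\tau_0$ seconds of its snapshot. Each vehicle holds the newest command it has received. Suppose also that no vehicle misses more than $L$ consecutive commands, whether through fading or handover.

Among the $L+1$ snapshots in $(t-\tau_0-(L+1)T_s,\;t-\tau_0]$, at least one has produced a command that arrived by time $t$. Hence $\sigma_i(t)\le\tau_0+(L+1)T_s$. By (10), Theorem 2 and Corollary 1 apply whenever
$$\lambda\le K_v(\eta-K_v),\qquad \tau_0+(L+1)T_s<\frac1{\eta+K_v}.\tag{13}$$
No statistical assumption on the losses is needed, and the vehicles may be interrupted at different times.

## V. Numerical Results

The values below are direct evaluations of the formulas above. Take $h=0.2$ s and the gains $[K_v,K_{v_o},K_x,K_{x_o}]=[0.75,0.75,0.249,0.228]$ used in [1]. Then $\eta=1.5498$, $\lambda=0.477$ and $\tau_p\approx0.87$ s.

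| Test | Delays covered | Delay bound |
|---|---|---|
| Condition (1), from [1] | constant, common | 0.322 s |
| Condition (10) | arbitrarily varying, unequal | 0.434 s |
| Theorem 1 (exact) | constant, unequal | between 0.53 s and 0.54 s |

For the last row, $\Xi_\tau(w_*)/w_*^2$ is about $0.005$ at $\tau=0.53$ and about $-0.04$ at $\tau=0.54$. Since $\tau_r$ cannot exceed the constant-delay margin, (10) is within a factor $1.25$ of optimal for these gains. With $\tau_0=0.1$ s and $T_s=0.02$ s, condition (13) allows 15 consecutive losses.

The gains $[0.75,0.75,0.5,0.5]$ violate (1) for every $\tau$. At $\tau=0.4$ s they give $(\eta+K_v)\tau=0.94$, $\beta\approx-0.256$ and $2\sqrt{\alpha C}\approx0.491$. By (11), they tolerate arbitrary delays up to $0.4$ s.

## VI. Conclusions

For the V2I law of [1], we obtained the exact stability region under a constant delay. We also obtained an explicit region, larger than (1), that is valid under arbitrary bounded vehicle-dependent delays. Its delay bound is within a factor of six of the true one for all positive gains. The exact value of $\tau_r$ remains open, and we do not claim that six is the best factor.

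## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* At $\tau=0$, the polynomial $\Theta$ is Hurwitz. An imaginary root $jw$ with $w>0$ requires $w=w_c$ and $\tau w_c\equiv\vartheta(w_c)\pmod{2\pi}$. We use the crossing rule of [12]: as $\tau$ increases, a root $jw$ of $P(s)+Q(s)e^{-\tau s}$ crosses to the right if $\frac{d}{dw}(|P(jw)|^2-|Q(jw)|^2)>0$. Here this derivative is $4w_c^3-2\eta^2w_c$, which is positive because $w_c^2=m(w_c)>\eta w_c$. Thus plant stability is equivalent to $\tau<\tau_p$.

In that case $\tau w_c<\vartheta(w_c)<\min\{\pi/2,\eta w_c/\lambda\}$, which gives the first two claims of (7). With $x=\tau w_c$,
$$\lambda\tau^2=x^2\cos\vartheta(w_c)\le x^2(\pi/2-x)\le\pi^3/54<0.6 .$$
The last claim holds because $m(w)/w$ is decreasing.

*Theorem 1.* Since $\mathcal H$ is stable and strictly proper and $\Xi_\tau(0)=C>0$, string stability is equivalent to $\Xi_\tau>0$ on $(0,\infty)$. For $w\ge\pi/\tau$, (7) gives $m<w^2/2$. Hence $|\Theta(jw)|\ge w^2-m>m>n$, and $\Xi_\tau(w)>0$.

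Let $D(w)$ be the left side of (8). Differentiating (6) gives
$$\frac{d}{dw}\frac{\Xi_\tau(w)}{w^2}=2w\,(1-D(w)).$$
Since $\eta>\lambda\tau$, each term of $D$ is strictly decreasing on $(0,\pi/\tau)$. Also $D(0^+)=\infty$, and $D(\pi/\tau)<C\tau^4/\pi^4<1$ by (7). So $w_*$ exists, is unique, and minimizes $\Xi_\tau/w^2$ on $(0,\pi/\tau]$. This proves the criterion.

Suppose the criterion holds, and let $0\le\sigma\le\tau$. Plant stability for $\sigma$ follows from Lemma 1. Write
$$\Xi_\sigma=w^4+Aw^2+C-2w^2m\cos(\vartheta(w)-\sigma w).$$
The function $\vartheta$ is concave and bounded, with $\vartheta(0)=0$ and $\vartheta(w_c)>\tau w_c$. Hence there is $w_1>w_c$ with $\vartheta(w_1)=\tau w_1$, and $\vartheta(w)\ge\tau w$ on $[0,w_1]$. On this interval $0\le\vartheta-\tau w\le\vartheta-\sigma w<\pi/2$, so $\Xi_\sigma\ge\Xi_\tau>0$.

At $w_1$, the inequality $\Xi_\tau>0$ reads $w_1^2-m(w_1)>n(w_1)$. Since $(m+n)/w^2$ is decreasing, $w^2-m>n$ for all $w\ge w_1$. This gives $\Xi_\sigma>0$ there as well. ∎

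## Appendix B: Proof of Theorem 2

Below, $c$ denotes constants that depend only on the gains, $h$ and $\tau$.

*Step 1: one scaling works at all frequencies.* For $q>0$ define
$$F(q,z)=\alpha_qz^2+\beta_qz+C,$$
$$\alpha_q=1-\tau^2A-q\tau^2-\frac{K_v^2}{q},\qquad \beta_q=A-2\lambda-\tau^2C-\frac{K_x^2}{q}.$$
Equivalently,
$$F(q,w^2)=\Xi_0(w)-\tau^2w^2(Aw^2+C)-q\tau^2w^4-\frac{w^2n^2}{q}.\tag{B.1}$$
By the arithmetic-geometric mean inequality, $\max_qF(q,w^2)$ is attained and equals the left side of (9) minus its right side.

Let the gains lie in $\mathcal V(\tau)$. Then $J(z)=\max_qF(q,z)/z$ is smooth and positive. As $z\to0$, $J\to\infty$ because $C>0$. As $z\to\infty$,
$$J(z)/z\to\alpha=\big(1-(\eta+K_v)\tau\big)\big(1+(\eta-K_v)\tau\big)>0 .$$
So $J$ has a minimizer $z_*$. Fix the $q$ that attains the maximum at $z_*$.

The convex function $\alpha_qz+\beta_q+C/z$ lies below $J$ and touches it at $z_*$. Its derivative therefore vanishes at $z_*$, and its minimum is $J(z_*)>0$. Hence
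$$\alpha_q=C/z_*^2>0,\qquad F(q,z)>0\quad\text{for all }z\ge0.\tag{B.2}$$

*Step 2: the delay-free part is a contraction.* Put $d=\phi-u$. Then (5) gives
$$\dot\nu=\phi-d,\qquad \dot\phi=f-\eta\phi-\lambda\nu+\eta d .\tag{B.3}$$
This system has the Hurwitz characteristic polynomial $\Theta_0=s^2+\eta s+\lambda$. Its transfer matrix from $(f,\sqrt q\,d)$ to $(y,\sqrt q\,\tau\dot\phi)$ is
$$\mathsf M(s)=\frac1{\Theta_0(s)}\begin{pmatrix}K_vs+K_x&-s(K_vs+K_x)/\sqrt q\\ \sqrt q\,\tau s^2&\tau s(\eta s+\lambda)\end{pmatrix},$$
and $\det\mathsf M=\tau s(K_vs+K_x)/\Theta_0$. For $2\times2$ matrices, $\det(I-\mathsf M^*\mathsf M)=1-\operatorname{tr}\mathsf M^*\mathsf M+|\det\mathsf M|^2$. Comparing with (B.1), we obtain at $s=jw$
$$\det(I-\mathsf M^*\mathsf M)=\frac{F(q,w^2)}{|\Theta_0(jw)|^2}.$$
By (B.2), this is positive on $[0,\infty]$, including the limit at infinity.

The smaller singular value of $\mathsf M(jw)$ is continuous, vanishes at $w=0$ and never equals one. It therefore stays below one. Positivity of the determinant then puts the larger singular value below one too. By compactness, $\gamma_0:=\sup_w\|\mathsf M(jw)\|<1$. Note that $\gamma_0\ge\|\mathsf M(0)\|=K_x/\lambda$.

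*Step 3: closing the loop.* Let $b=|\nu(0)|+\sup_{[-\tau,0]}|\phi|+\|\delta\|$. For every profile,
$$|d(t)|\le\int_{\max(t-\tau,0)}^t|\dot\phi|+2\,\mathbf 1_{\{t<\tau\}}\sup_{[-\tau,0]}|\phi|+|\delta(t)| .$$
Young's convolution inequality gives the estimate underlying [10]:
$$\|d\|_T\le\tau\|\dot\phi\|_T+cb .\tag{B.4}$$
Put $X=\sqrt q\,\tau\|\dot\phi\|_T$. It is finite because (5) is a linear delay equation with bounded coefficients. The free response of (B.3) has norm at most $cb$. By causality, Parseval's identity and (B.4),
$$(\|y\|_T^2+X^2)^{1/2}\le\gamma_0(\|f\|_T^2+X^2)^{1/2}+cb .$$
Fix $\gamma\in(\gamma_0,1)$. Squaring yields $\|y\|_T^2+(1-\gamma^2)X^2\le\gamma^2\|f\|_T^2+cb^2$. Thus
$$\|y\|_T\le\gamma\|f\|_T+cb,\qquad \|d\|_T\le c(\|f\|_T+b).\tag{B.5}$$
Taking $b=0$ proves string stability.

If $f\in L_2$ and $b<\infty$, the stable system (B.3) has square-integrable inputs. Then $\phi$, $\nu$ and their derivatives are square-integrable, so $\phi,\nu\to0$. This proves plant stability. With $Z(g)=\|g\|+\sup_{t\ge0}|g|$, we also get
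$$Z(\phi)+Z(\nu)\le c(\|f\|+b).\tag{B.6}$$

*Step 4: the closed-form conditions.* For $q=K_v/\tau$ we have $\alpha_q=\alpha$ and $\beta_q=\beta$. Under (11), $F(q,z)>0$ for all $z>0$, which implies (9).

Assume (10), and put $k=\eta-K_v>0$. Then $A-2\lambda=k^2+2(K_vk-\lambda)\ge k^2$. Since $K_v\tau<1/2$,
$$\frac{\tau K_x^2}{K_v}+\tau^2C\le\frac{\tau\lambda^2}{K_v}\le K_v\tau k^2<\frac{k^2}2 .$$
So $\beta>0$, and (11) holds. Finally, (1) implies (10) because $K_{v_o}\le\eta-K_v$ and $K_v<\eta$. ∎

## Appendix C: Proof of Corollary 1

We have $\|y_0\|+Z(\nu_0)\le cb_0$ and $\nu_0\to0$. Applying (B.5) and (B.6) to follower $i$ gives
$$\|y_i\|\le\gamma\|y_{i-1}\|+c(b_0+b_i),$$
$$Z(\phi_i)+Z(\nu_i)\le c(\|y_{i-1}\|+b_0+b_i).$$
Hence $Z(\phi_i)+Z(\nu_i)\le c\big(b_0+\sum_{k=1}^i\gamma^{i-k}b_k\big)$, and $\phi_i,\nu_i\to0$. By (4),
$$p_i=\frac{K_x}{\lambda}p_{i-1}-\frac{\phi_i+\eta\nu_i-K_v\nu_{i-1}}{\lambda},\qquad p_0=0,\tag{C.1}$$
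with $K_x/\lambda<\gamma$. Choose $\rho\in(\gamma,1)$, so that $(k+1)\gamma^k\le c\rho^k$. Iterating (C.1) and using $e_i=p_i-p_{i-1}$ gives (12) and $e_i\to0$.

Now assume a common profile and $b_k=0$ for $k\ge1$. For $i\ge2$, the pair $(\phi_i-\phi_{i-1},\dot e_i)$ solves (5) from rest, with input $y_{i-1}-y_{i-2}$ and output $y_i-y_{i-1}$. Therefore $\|y_i-y_{i-1}\|\le c\gamma^ib_0$. By (B.6), $Z(\phi_i-\phi_{i-1})+Z(\dot e_i)\le c\gamma^ib_0$. Subtracting consecutive instances of (C.1) gives
$$Z(e_i)\le\gamma Z(e_{i-1})+c\gamma^ib_0 .$$
Together with $Z(e_1)\le cb_0$, this proves the last claim. ∎

## Appendix D: Proof of Theorem 3

Rescaling time multiplies $\eta,K_v$ by $\tau$ and $\lambda,K_x$ by $\tau^2$, so we may assume $\tau=1$. Put $\varepsilon=1/6$. The constant profile $1$ is admissible, so (7) holds. In particular, $(\eta+K_v)\varepsilon<\pi/6<1$.

Fix $w>0$ and set
$$a=A+\frac{C}{w^2},\qquad P=\frac{\Xi_0(w)}{w^2}=w^2+a-2\lambda,\qquad g=a-\lambda-j\eta w .$$
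Then $aw^2=m^2-n^2$ and $|g|^2=aP+n^2$. We must prove
$$P>2\varepsilon wn+\varepsilon^2w^2a .\tag{D.1}$$

*Case $w\ge2$.* By (7), $n<m<\pi w/2$. Hence
$$2\varepsilon wm-\big[2\varepsilon wn+\varepsilon^2(m^2-n^2)\big]=\varepsilon(m-n)\big(2w-\varepsilon(m+n)\big)>0 .$$
The right side of (D.1) is thus below $\pi w^2/6<0.53w^2$. On the other hand, $P>w^2-1.2\ge0.7w^2$.

*Case $w<2$.* We construct a delay that oscillates at twice the frequency of the command. For a phase $\theta$ to be chosen, let
$$\mu(t)=\tfrac25\big(1+\cos(2wt+\theta)\big)\in[0,1],$$
$$\bar u(t)=(1-\mu(t))\cos wt+\mu(t)\cos w(t-1).$$
By the intermediate value theorem, $\bar u(t)=\cos w(t-\sigma)$ for some $\sigma\in[0,1]$. The least such $\sigma$ is lower semicontinuous in $t$, hence measurable. Use it as the profile for $t\ge2$, and put $\sigma(t)=0$ for $t<2$.

With $\kappa=1-e^{-jw}$ and $\zeta=(2\kappa+\bar\kappa e^{j\theta})/5$,
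$$\bar u(t)=\operatorname{Re}\big[(1-\zeta)e^{jwt}\big]-\tfrac15\operatorname{Re}\big[\kappa e^{j\theta}e^{3jwt}\big].$$
Let $\bar\nu$ be the periodic antiderivative of $\bar u$ with mean zero. Choose a continuously differentiable $\phi$ with $\phi=0$ for $t\le0$, $\phi=\cos wt$ for $t\ge1$, and $\int_0^2\phi=\bar\nu(2)$. Define
$$u(t)=\phi(t-\sigma(t)),\qquad \nu(t)=\int_0^tu,\qquad f=\dot\phi+\eta u+\lambda\nu .$$
This is a trajectory of (5) from rest, and $(u,\nu)=(\bar u,\bar\nu)$ for $t\ge2$.

Since $\|y\|_T\le\|f\|_T$ for all $T$, the mean of $f^2-y^2$ over a period is nonnegative. Computing twice this mean from the two harmonics gives
$$\begin{aligned}0&\le w^2+a|1-\zeta|^2-2\operatorname{Re}\big[(1-\zeta)(\lambda+j\eta w)\big]+\Big(A+\frac{C}{9w^2}\Big)\frac{|\kappa|^2}{25}\\ &\le P-2\operatorname{Re}(\zeta g)+\tfrac25a|\kappa|^2,\end{aligned}$$
where we used $|\zeta|\le3|\kappa|/5$.

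Choose $\theta$ so that $\bar\kappa e^{j\theta}g=|\kappa||g|$. We have
$$\operatorname{Re}(\kappa g)=(a-\lambda)(1-\cos w)+\eta w\sin w,$$
$$|\kappa|^2=2(1-\cos w)=4\sin^2(w/2).$$
The terms proportional to $a(1-\cos w)$ cancel, leaving
$$P\ge\tfrac45\big[\eta w\sin w-\lambda(1-\cos w)\big]+\tfrac45|g|\sin\frac w2 .$$
The bracket equals $(\eta w-\lambda\tan(w/2))\sin w$. It is nonnegative because $\lambda<\eta$ and $\tan(w/2)\le\frac w2\tan1<w$. Also $\sin(w/2)\ge\frac w2\sin1$ and $\frac25\sin1>0.336>\frac13$. Therefore
$$P>2\varepsilon w|g|>0 .$$
It follows that $|g|>n$ and
$$|g|-n=\frac{aP}{|g|+n}>\varepsilon wa .$$
Thus $aP=|g|^2-n^2>2\varepsilon wan+\varepsilon^2w^2a^2$, which is (D.1).

This proves $\tau_r\le6\tau_\circ$. The inequality $\tau_\circ\le\tau_r$ is Theorem 2. ∎

## Appendix E: Proofs of Corollaries 2 and 3

*Corollary 2(i).* Fix $K_v$ and $\tau$ with $2K_v\tau>1$, as close to $1$ as desired. Take $K_{v_o}=\epsilon$ and $K_x=K_{x_o}=K_v\epsilon/2$, so that $\lambda\le K_v(\eta-K_v)$. As $\epsilon\to0$,
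$$(\eta+K_v)\tau\to2K_v\tau,\qquad \Xi_\tau(w)\to w^4-2K_vw^3\sin\tau w .$$
The last expression is negative for small $w>0$. So stability fails for small $\epsilon$.

*Corollary 2(ii).* Take $h=0.2$, $K_v=1$, $K_x=3/2-\epsilon$, $K_{x_o}=\epsilon$ and $K_{v_o}=1-K_xh$. Then $\eta=2$, $\lambda=3/2$, $A=2\lambda$ and $\tau_p>1/2$. For a constant delay $\sigma\le1/4$,
$$\Xi_\sigma(w)\ge(1-4\sigma)w^4+C>0 .$$
If the gains are robustly stable with bound $\tau$, Theorem 3 gives $w^4+C>\tau K_xw^3/3$. At $w=C^{1/4}$ this yields $\tau_r\le6C^{1/4}/K_x$, which tends to zero with $\epsilon$.

*Corollary 3.* Here $\lambda=K_x$, $C=0$ and $\eta=K_v+K_xh$.

Suppose $h>2\tau$. Choose $K_v=1/h$ and $0<K_x<(h-2\tau)/(\tau h^2)$. Then $(\eta+K_v)\tau<1$, so $\alpha>0$, and $\beta=K_x^2h(h-\tau)>0$. With $q=K_v/\tau$, Step 2 of Appendix B gives $\|\mathsf M(jw)\|<1$ on $(0,\infty]$, while $\mathsf M(0)=\operatorname{diag}(1,0)$.

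From rest, (B.4) then gives $\|y\|_T^2+X^2\le\|f\|_T^2+X^2$, which is the gain bound. The lower right entry of $\mathsf M$ has supremum $\gamma_2<1$ on the imaginary axis. For $f=0$ we obtain $X\le\gamma_2X+cb$. So $d\in L_2$, and plant stability follows from (B.3).

Conversely, take the constant profile $\tau$. By Lemma 1, $K_xh<\eta<\pi/(2\tau)$. Hence some $w\in(0,\pi/(2\tau))$ satisfies $w\sin\tau w=K_xh$. At this frequency,
$$\Theta(jw)e^{j\tau w}=K_x-w^2\cos\tau w+jK_vw .$$
The inequality $|\mathcal H(jw)|\le1$ forces $w^2\cos\tau w\ge2K_x$. Therefore $h\ge2\tan(\tau w)/w>2\tau$. ∎
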